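# Undetected Range Attacks in Platoons with a Trusted Relative Velocity Sensor: a Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cooperative Adaptive Cruise Control (CACC), a protected relative velocity sensor can be used to check the range sensor and the communication. Keijzer and Ferrari call attacks that spare this sensor *quantifiable*, and conclude from simulation that their undetected harm is limited. This paper determines how small any detector can make that harm. The model is sampled, the noise is i.i.d. and bounded with a density, and the follower knows its own motion and the initial state.

The range error that can be hidden during $n$ samples is characterised by a convex program over one sample. The characterisation is tight up to constants for error probabilities of at most $10^{-3}$, and asymptotically exact for equal, vanishing error probabilities and long enough horizons. If the model error is an arbitrary signal with a positive bound, the harm has order $\sqrt n$. It has order $n$ if false alarms are forbidden and the density is positive throughout its range. For an exact model, a criterion for bounded harm is given, and every growth exponent in $(0,1/2]$ is shown to occur.

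## I. Introduction

Vehicles in a CACC platoon drive at short distances, so a range error of a few metres can cause a crash. A cyber-attack detector should therefore be judged by the error that can build up before it raises an alarm.

Keijzer and Ferrari [1] study a sliding mode detector without false alarms. They show that attacks sparing the relative velocity sensor are quantifiable when that sensor is noise-free. From simulations they conclude that such attacks do limited harm, which can be reduced by lowering the system uncertainty. Later work gives safety guarantees for attacks on the communication [2].

It is known that stealthy attacks can cause unbounded estimation errors [3], [4]. Quantitative trade-offs are available for linear Gaussian systems [5], and for stationary attacks against the CuSum test [6]. To my knowledge, the optimal harm has not been determined for bounded noise, adaptive attackers and arbitrary detectors.

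This paper makes the following contributions, under Assumptions 1–3 below.

- A nonlinear dead-reckoning detector is constructed, together with a matching lower bound for all detectors and controllers (Theorems 1 and 2).
- Under model uncertainty, a range attack is constructed whose data have exactly the law of a healthy run, while its harm is unbounded (Theorem 3).
- The noise densities that allow bounded harm with an exact model are characterised, and growth rates are computed (Theorems 3–5).
- An explicit, nearly optimal detector is given for uniform noise and small model error (Theorem 6).

The table gives the rates for a smooth density that behaves as $x^{\gamma-1}$ and $x^{\kappa-1}$ at distance $x$ from its upper and lower edge, with $\min(\gamma,\kappa)\ne2$. Nonzero error probabilities are fixed and at most $10^{-3}$.

| Predecessor model | No false alarms | Rare false alarms |
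|---|---|---|
| Uncertain | $n$ | $n^{1/2}$ |
| Exact, $\gamma>1$ | $n^{1-1/\gamma}$ | $n^{(\gamma-1)/(2\gamma-\min(\gamma,\kappa,2))}$ |
| Exact, $\gamma\le1$ | bounded | bounded |

Several ideas are borrowed. Additive statistics are obtained from a minimax theorem by Juditsky and Nemirovski [7] and by Polyanskiy and Wu [8], the closest works in method. Their bounds concern parameters that do not react to the noise and leave a constant factor, which in [7] tends to 2. Reducing an adaptive adversary to one sample by convexity appears in [9], and relative entropy programs for detection games appear in [10]. The influence of density edges on a *constant* shift is classical [11].

## II. CACC Platoon Model

### A. Sampled Vehicle Model

Time is measured in sampling periods. As in [1], the position of the predecessor obeys
$$\hat\tau\,\dddot p+\ddot p=u+\eta ,$$
where $\hat\tau$ is the nominal engine time constant and $\eta$ is the model error. The follower receives $u_a=u+\Delta u$. It drives a copy $\hat p$ of the model with $u_a$, from the true initial state. The prediction error $e=\hat p-p$ and its increments satisfy
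$$\hat\tau\,\dddot e+\ddot e=\Delta u-\eta,\qquad X_k=e(k)-e(k-1).\tag{1}$$

Let $d$ be the true gap and $\hat d=d+e$ the predicted gap. The range reading and the reading of the mean closing speed are
$$d^a_k=d(k)+D_k,\qquad y_k=d(k-1)-d(k)+\zeta_k .$$
Here $D_k$ is the range attack, with $D_0=0$. The reading $y_k$ cannot be altered.

**Assumption 1.** The $\zeta_k$ are i.i.d., zero-mean and bounded, with known law $P$ and density $f$. The smallest closed interval containing the support is $[\underline\zeta,\bar\zeta]$.

**Assumption 2.** The follower knows its own motion and the initial state exactly, and the range sensor has no noise.

Assumption 2 favours the defender, so the lower bounds remain valid without it. It lets the follower compute the residuals
$$Z_k=y_k+\hat d(k)-\hat d(k-1),\qquad Y_k=[\hat d(k)-d^a_k]-[\hat d(k-1)-d^a_{k-1}].$$
These satisfy
$$Z_k=X_k+\zeta_k,\qquad D_k=\sum_{j\le k}(X_j-Y_j).\tag{2}$$
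Thus $X_k$ is the true model mismatch, and $Y_k$ is the mismatch claimed by the range sensor.

### B. Attacker Capabilities

A *scenario* specifies the manoeuvre of the predecessor, the model error and the attack. In it, $X_k$ is any randomised function of the past, and $\zeta_k$ is then drawn independently. Finally, $Y_k$ is any randomised function of the past, $X_k$ and $Z_k$. The attacker may therefore read the trusted sensor.

**Assumption 3.** There are known bounds $b>0$ and $0\le w\le b$ such that $|X_k|\le b$ in every scenario. The *healthy* scenarios are those without attack, in which $Y_k=X_k$ and $X_k$ is restricted only by $|X_k|\le w$.

The case $w=0$ is an exact model. Unlike in [1], no prior bound is placed on $D_k$, since this is the quantity to be bounded.

**Lemma 1.**
(i) Any sequence $X_k$ is produced causally by a signal with $|\Delta u-\eta|\le(60\hat\tau+6)|X_k|$ on the $k$-th period.

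(ii) Let $\Delta u=0$ and $\eta=(\hat\tau-\tau)\dddot p$, which is the error caused by a wrong time constant in [1]. If $\ddot p(0)=0$ and $|\ddot p|\le\bar a$, then $|X_k|\le|\hat\tau-\tau|\bar a$.

*Proof.* For (i), take $\dot e(t)=X_k\phi(t-k+1)$ with $\phi(s)=30s^2(1-s)^2$. On $[0,1]$ we have $\int\phi=1$, $|\phi'|\le6$ and $|\phi''|\le60$, and $\phi,\phi'$ vanish at both ends. For (ii), integrating (1) gives $\hat\tau\ddot e+\dot e=-(\hat\tau-\tau)\ddot p$, so $|\dot e|\le|\hat\tau-\tau|\bar a$. ∎

By (i), a detector designed for all $|\eta|\le\bar\eta$, as in [1], is subject to the lower bounds with $w=\bar\eta/(60\hat\tau+6)$. By (ii), the upper bounds cover an uncertain time constant.

### C. Undetected Harm

In all lower bounds, $u_a$ is the same fixed signal in the healthy and the attacked run, and the true input is $u_a-\Delta u$. For any causal controller, the follower's data are then a causal function of the residuals. A *detector* is therefore taken to be a stopping time $N$ of $(Y_k,Z_k)$, possibly using private randomness.

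**Definition 1.** Let $0\le\alpha<1$ and $0<\beta<1$. A detector *guarantees the level* $H\ge0$ over $n$ samples if

- $\Pr(N\le n)\le\alpha$ in every healthy scenario, and
- $\Pr(D_k>H\text{ for some }k\le n\text{ with }k<N)\le\beta$ in every scenario.

The *minimax harm* $H_n(\alpha,\beta)$ is the infimum of the levels that can be guaranteed.

Throughout, $A=\ln(1/\alpha)$ and $B=\ln(1/\beta)$. Positive constants $c,C$ may depend on $f,w,b$. In growth rates of $H_n$, the probabilities $\alpha,\beta$ are fixed, and $\asymp$ denotes equality up to constant factors for large $n$.

## III. Detection Method

This section introduces the convex program and derives a detector from its dual.

### A. The One-Sample Program

Let $\mathcal Z=[\underline\zeta-b,\bar\zeta+b]$. For a law $Q$ of $(X,Y,Z)$ on $[-b,b]\times[-w,w]\times\mathcal Z$, put
$$J_X=\mathrm{KL}(Q_{X,Z-X}\,\|\,Q_X\otimes P),\qquad J_Y=\mathrm{KL}(Q_{Y,Z-Y}\,\|\,Q_Y\otimes P),$$
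where KL is relative entropy. These measure how unusual the noise must be if $X$, respectively $Y$, is the true mismatch. Define
$$K(r,s)=\sup\{\mathbb E_Q(X-Y):\ J_Y\le r,\ J_X\le s\},\qquad K_n=nK(A/n,B/n),\tag{3}$$
and write $K(t)=K(t,t)$.

Both $J_X$ and $J_Y$ are convex and weakly lower semicontinuous in $Q$. Hence $K$ is concave and nondecreasing, with $0\le K\le2b$. In particular,
$$K(\vartheta r,\vartheta s)\ge\vartheta K(r,s)\qquad(0\le\vartheta\le1).\tag{4}$$

For a law $\xi$ on $[-b,b]$, let $f_\xi=f*\xi$ and $h^2(\xi)=\int(\sqrt f-\sqrt{f_\xi})^2$.

**Lemma 2.**
(i) If $w=0$ and $J_X,J_Y\le t$, then $h^2(Q_X)\le4t$.

(ii) For any $w$, if $\xi$ is supported on $[0,b]$ and $h^2(\xi)\le1$, then
$$K(2h^2(\xi))\ge\iint x\,f(z-x)\sqrt{f(z)/f_\xi(z)}\;dz\,\xi(dx).\tag{5}$$
In particular, $K(t)>0$ for all $t>0$.

*Proof.* (i) We have $\mathrm{KL}(Q_Z\|f)=J_Y$, and $\mathrm{KL}(Q_Z\|f_{Q_X})\le J_X$ by data processing. Squared Hellinger distance is at most KL, so the triangle inequality gives the claim.

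(ii) Let $a=\int\sqrt{ff_\xi}=1-h^2/2$. Take $Y=0$ and
$$Q(dx,dz)=a^{-1}f(z-x)\sqrt{f(z)/f_\xi(z)}\;dz\,\xi(dx).$$
Then $Q_Z$ has density $\sqrt{ff_\xi}/a$. We have $J_Y=\mathrm{KL}(Q_Z\|f)$, and $J_X\le\mathrm{KL}(Q_Z\|f_\xi)$ by the chain rule. These two divergences sum to $-2\ln a\le2h^2$. Since $a\le1$, (5) follows. For the last claim, let $\xi$ be a point mass at a small $x>0$ and use continuity of translation in $L^1$. ∎

### B. Dead-Reckoning Detector

**Lemma 3.** For $r,s,\varepsilon>0$ there are $\lambda,\mu,\chi>0$ and a continuous $\psi:\mathcal Z\to\mathbb R$ such that $\lambda r+\mu s+\chi\le K(r,s)+\varepsilon$ and
$$\mathbb E\,e^{(\psi(y+\zeta)-y)/\lambda}\le1\quad(|y|\le w),\qquad \mathbb E\,e^{(x-\psi(x+\zeta)-\chi)/\mu}\le1\quad(|x|\le b).\tag{6}$$

*Proof.* Let $(\lambda_0,\mu_0)\ge0$ be a supergradient of $K$ at $(r,s)$. Then $\chi_0=K(r,s)-\lambda_0r-\mu_0s\ge K(0,0)\ge0$. Choose $\lambda,\mu,\chi$ slightly larger than $\lambda_0,\mu_0,\chi_0$.

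For a pair $q=(Q_1,Q_2)$ of laws of $(X,Z)$ and $(Y,Z)$, put
$$F(q,\psi)=\mathbb E_1[X-\psi(Z)]-\mu J_X(Q_1)+\mathbb E_2[\psi(Z)-Y]-\lambda J_Y(Q_2).$$
This is concave and upper semicontinuous in $q$, and affine in $\psi$.

For each $q$, some continuous $\psi$ gives $F(q,\psi)<\chi$. Indeed, if the two laws of $Z$ differ, a large multiple of a function separating them will do. If they agree, $Q_1$ and $Q_2$ are marginals of one law $Q$, and the supergradient inequality gives $F\le\chi_0$.

The pairs $q$ form a weakly compact set. Hence there are finitely many $\psi_1,\dots,\psi_l$ with $\min_iF(q,\psi_i)<\chi$ for all $q$. The convex set
$$\{v\in\mathbb R^l:\ \text{for some }q,\ v_i\le F(q,\psi_i)\text{ for all }i\}$$
is therefore disjoint from $(\chi,\infty)^l$. A separating hyperplane gives a convex combination $\psi$ of the $\psi_i$ with $F(q,\psi)\le\chi$ for all $q$.

Now take $X=x$ and $Y=y$ constant. Tilt the noise law by $e^{-\psi(x+\zeta)/\mu}$ in $Q_1$ and by $e^{\psi(y+\zeta)/\lambda}$ in $Q_2$. This gives
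$$\mu\ln\mathbb E\,e^{(x-\psi(x+\zeta))/\mu}+\lambda\ln\mathbb E\,e^{(\psi(y+\zeta)-y)/\lambda}\le\chi .$$
Add a constant to $\psi$ so that the supremum of the second term over $y$ is zero. Then (6) holds. ∎

The detector compares the range reading with a gap estimate that does not use the range sensor:
$$\tilde d_k=\hat d(k)-\sum_{j\le k}\psi(Z_j),\qquad N=\inf\{k:\ d^a_k-\tilde d_k>\lambda A\}.\tag{7}$$
The choice $\psi(z)=z$ would be plain integration of the relative velocity.

**Theorem 1.** For all $n$ and $\alpha,\beta\in(0,1)$, detectors of the form (7) guarantee every level above $K_n$. Hence $H_n(\alpha,\beta)\le K_n$.

*Proof.* Apply Lemma 3 with $r=A/n$ and $s=B/n$. Note that $S_k:=d^a_k-\tilde d_k=\sum_{j\le k}(\psi(Z_j)-Y_j)$. By Ville's inequality, a nonnegative supermartingale starting at 1 ever exceeds $v$ with probability at most $1/v$.

In a healthy scenario, $e^{S_k/\lambda}$ is such a supermartingale by (6). So $\Pr(N<\infty)\le\alpha$.

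In any scenario, the second half of (6) shows in the same way that, with probability at least $1-\beta$,
$$\sum_{j\le k}(X_j-\psi(Z_j))\le k\chi+\mu B\quad\text{for all }k.$$
For $k<N$ and $k\le n$, adding $S_k\le\lambda A$ gives $D_k\le K_n+n\varepsilon$. ∎

**Remark 1.** The range enters (7) only through its current reading. Bounded range noise is therefore handled by adding its bound to the threshold, and it does not accumulate.

## IV. Lower Bound for All Detectors

This section shows that (7) cannot be substantially improved. The proof uses Feige's inequality [12, Theorem 1]: if $W_1,\dots,W_n$ are independent and nonnegative with means at most 1, then
$$\Pr\Big(\sum W_j<\sum\mathbb EW_j+1\Big)\ge\tfrac1{13}.$$
For i.i.d. triples with $|X_j-Y_j|\le2b$, the choice $W_j=(2b-X_j+Y_j)/(4b)$ gives
$$\Pr(D_n>\mathbb ED_n-4b)\ge\tfrac1{13}.\tag{8}$$

**Theorem 2.**
(i) If $0<\alpha,\beta\le10^{-3}$, then $H_n(\alpha,\beta)\ge K_n/70-4b$ for all $n$.

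(ii) Let $\alpha,\beta>0$ and $m=A+B$. If $n\ge m$ and $A,B\ge20m^{3/4}$, then
$$H_n(\alpha,\beta)\ge\Big(1-\frac{20m^{3/4}}{\min(A,B)}\Big)K_n-9b\sqrt m .$$
Consequently $H_n(\alpha,\alpha)/K_n\to1$ as $\alpha\to0$, uniformly in $n\ge2A$.

*Proof.* Given $Q$, define two laws of $(X,Y,Z)$.

- Under $P_0$, draw $Y\sim Q_Y$, set $Z=Y+\zeta$, and draw a dummy $X\sim Q_{X|Y,Z}$.
- Under $P_1$, draw $X\sim Q_X$, set $Z=X+\zeta$, and draw $Y\sim Q_{Y|X,Z}$.

Then $\mathrm{KL}(Q\|P_0)=J_Y$ and $\mathrm{KL}(Q\|P_1)=J_X$. Under $P_0^n$ the residuals have the law of a healthy scenario, while $P_1^n$ is an admissible attack. The detector's private randomness is adjoined independently to all measures.

Suppose a detector guarantees $H$. The events $E_0=\{N\le n\}$ and $E_1=\{N>n,\ D_n>H\}$ cover $\{D_n>H\}$. They satisfy $P_0^n(E_0)\le\alpha$ and $P_1^n(E_1)\le\beta$.

(i) Let $nJ_Y\le A/70$ and $nJ_X\le B/70$. Apply the inequality $\mathbb E_QU\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^U$ to $Q^n$, $P_0^n$ and $U=\frac A2\mathbf 1_{E_0}$. This gives
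$$Q^n(E_0)\le\frac1{35}+\frac{2\sqrt\alpha}{A}<\frac1{26}.$$
Likewise $Q^n(E_1)<1/26$. By (8), $H>n\mathbb E_Q(X-Y)-4b$. Taking the supremum over $Q$ and using (4) proves (i).

(ii) The hypotheses imply $m\ge40^4$. Let $nJ_Y\le A-20m^{3/4}$ and $nJ_X\le B-20m^{3/4}$. Write $\ell$ for either of $\ell_i=\ln(dQ/dP_i)$, and $J=\mathbb E_Q\ell$. These variables must be truncated to obtain concentration uniformly in $n$.

We have $\mathbb E_Qe^{-\ell}\le1$, and $\ell-1+e^{-\ell}\ge\ell^2/(2+\ell_+)$ pointwise. Therefore
$$\mathbb E_Q\ell_-^2\le2J,\qquad \mathbb E_Q[\ell^2;\ell\le\sqrt m]\le(2+\sqrt m)J,\qquad Q(\ell>\sqrt m)\le\frac{2J}{\sqrt m}.$$
Let $Q'$ be $Q$ conditioned on $G=\{\ell_0,\ell_1\le\sqrt m\}$, and put $q=Q(G^c)$. Then $nq\le2\sqrt m$ and $q\le2/\sqrt m$. Using Cauchy–Schwarz on $G^c$ for the first bound,
$$n\mathbb E_{Q'}\ell\le\frac{nJ+n\sqrt{2Jq}}{1-q}\le nJ+6m^{3/4},\qquad n\mathbb E_{Q'}\ell^2\le3m^{3/2}.$$
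Moreover, $n\mathbb E_{Q'}(X-Y)\ge n\mathbb E_Q(X-Y)-8b\sqrt m$.

By Chebyshev's inequality, the sum of $\ell$ over the $n$ samples exceeds $nJ+17m^{3/4}$ with $Q'^n$-probability at most $3/121<1/39$. Together with (8), this shows that the event
$$\Omega=\Big\{\sum\ell_0\le A-3m^{3/4},\ \ \sum\ell_1\le B-3m^{3/4},\ \ D_n>n\mathbb E_Q(X-Y)-9b\sqrt m\Big\}$$
has $Q'^n$-probability at least $1/39$. Hence
$$Q^n(\Omega)\ge(1-q)^n/39\ge e^{-4\sqrt m}/39 .$$

If $H\le n\mathbb E_Q(X-Y)-9b\sqrt m$, then $\Omega\subset E_0\cup E_1$. Changing measure on each part gives $Q^n(\Omega)\le2e^{-3m^{3/4}}$, a contradiction. The supremum over $Q$ and (4) now give the bound.

Finally, let $\alpha=\beta$. Then $K_n\ge mK(1/2)$ by (4), and $K(1/2)>0$ by Lemma 2. Both error terms are thus $o(K_n)$, uniformly in $n\ge m$, and Theorem 1 gives the limit. ∎

## V. Classification of the Harm

This section determines how the harm grows with the horizon. For $\alpha=0$, the *support detector* is used. It stops at the first time $N_0$ at which $|Y_k|>w$ or $Z_k-Y_k>\bar\zeta$, and it has no false alarms. Let $\pi(x)=\Pr(\zeta+x>\bar\zeta)$.

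**Lemma 4.** In every scenario, with probability at least $1-\beta$, we have $\sum_{j\le k}\pi(X_j-w)\le B$ for all $k<N_0$.

*Proof.* Since $(1-\pi)e^\pi\le1$, the process
$$\mathbf 1\{Z_1,\dots,Z_k\le w+\bar\zeta\}\,\exp\sum_{j\le k}\pi(X_j-w)$$
is a supermartingale. Its indicator equals 1 for $k<N_0$. Apply Ville's inequality. ∎

### A. Uncertain Predecessor Model

**Theorem 3.** Let $w>0$.

(i) There is an attack on the range alone for which $(Y_k,Z_k)_{k\ge1}$ has exactly the law of a healthy scenario, while $D_k$ is a nondegenerate symmetric random walk.

(ii) If $\alpha,\beta>0$ and $\alpha+\beta<1$, then $H_n(\alpha,\beta)\asymp\sqrt n$.

(iii) If $f>0$ almost everywhere on $[\underline\zeta,\bar\zeta]$, then for all $\beta\in(0,1)$,
$$\lim_{n\to\infty}H_n(0,\beta)/n=\nu:=\mathbb E\min(2w,\bar\zeta-\zeta).$$

*Proof.* (i) The attack uses the standard Bayesian device of resampling from a posterior. Choose $x\in(0,w]$ so small that $f(\cdot-x)$ and $f(\cdot+x)$ are both positive on a set of positive measure. Let the model error make the $X_k$ i.i.d. uniform on $\{-x,x\}$, with $\Delta u=0$. After reading $Z_k$, the attacker sets $Y_k=\pm x$ with probabilities proportional to $f(Z_k\mp x)$.

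Given $Z_k$, the variables $X_k$ and $Y_k$ are i.i.d. So $(Y_k,Z_k)$ has the healthy law of $(X_k,Z_k)$. The increments $X_k-Y_k$ are i.i.d., symmetric, and nonzero with positive probability.

(ii) Under this attack, $\Pr(N\le n)\le\alpha$. By Donsker's theorem, there is a $\delta>0$ with $\Pr(\max_{k\le n}D_k>\delta\sqrt n)>\alpha+\beta$ for all large $n$. Hence $H_n\ge\delta\sqrt n$.

For the upper bound, write $X-Y=(Z-Y)-(Z-X)$. Pinsker's inequality gives
$$K(r,s)\le(\bar\zeta-\underline\zeta)\big(\sqrt{r/2}+\sqrt{s/2}\big),$$
and Theorem 1 applies.

(iii) Take a finite grid of mesh $\delta$ in $[-w,w]$ that contains both ends. Let $X_k=w$, and let $Y_k$ be the least grid point not below $Z_k-\bar\zeta$. Then
$$Z_k-Y_k\in[\underline\zeta,\bar\zeta],\qquad X_k-Y_k\ge\min(2w,\bar\zeta-\zeta_k)-\delta .$$
The law of $n$ residual pairs is absolutely continuous with respect to the healthy law with i.i.d. uniform mismatch on the grid. A detector with $\alpha=0$ therefore stays silent almost surely. The law of large numbers gives $\liminf H_n/n\ge\nu-\delta$.

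Conversely, for $k<N_0$,
$$X_k-Y_k\le\min(X_k+w,\bar\zeta-\zeta_k)\le(X_k-w)_++\min(2w,\bar\zeta-\zeta_k).$$
By Lemma 4, with probability at least $1-\beta/2$, the first terms sum to at most $n\delta+b\ln(2/\beta)/\pi(\delta)$. With probability tending to one, the second terms sum to at most $n(\nu+\delta)$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ∎

**Remark 2.** Suppose that, in the healthy scenario of (i), a controller and detector keep the gap bounded and never raise an alarm, with probability at least $1-\alpha$. Under the attack the same holds for the *reported* gap. Since $\limsup D_k=\infty$ almost surely, the cars collide without an alarm with probability at least $1-\alpha$. This is consistent with [1, Theorem 4], where stealth means equality of signals and requires an attack on the relative velocity.

### B. Exact Predecessor Model

The remedy proposed in [1] is now taken to its limit, $w=0$. Let $\sigma(x)=\Pr(f(\zeta+x)=0)$ be the probability that a shift by $x$ produces an impossible reading.

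**Theorem 4.** Let $w=0$ and $0<\alpha,\beta\le10^{-3}$. Then $\sup_nH_n(\alpha,\beta)<\infty$ if and only if $\inf_{0<x\le b}\sigma(x)/x>0$.

*Proof.* By (4), $K(t)/t$ is nonincreasing. By Theorems 1 and 2(i), the harm is thus bounded exactly when $\sup_{t>0}K(t)/t<\infty$.

Suppose $\sigma(x)\ge cx$ on $(0,b]$. If $J_X,J_Y\le t$, Lemma 2(i) gives
$$c\,\mathbb EX\le\mathbb E\sigma(X)=\int_{\{f=0\}}f_{Q_X}\le h^2(Q_X)\le4t .$$

Conversely, let $\xi$ put mass $p$ at $x\in(0,b]$ and the rest at 0. As $p\to0$, dominated convergence gives $h^2(\xi)/p\to\sigma(x)$, with dominating function $|f-f(\cdot-x)|$. Here $\sigma(x)\ge\pi(x)>0$. Similarly, the right side of (5) divided by $p$ tends to $x(1-\sigma(x))$. Hence
$$\sup_{t>0}\frac{K(t)}t\ge\frac{x}{2\sigma(x)}-\frac b2,$$
which is unbounded in $x$ if the infimum is zero. ∎

**Theorem 5.** Let $w=0$ and
$$f(z)=(z-\underline\zeta)^{\kappa-1}(\bar\zeta-z)^{\gamma-1}g(z)\quad\text{on }(\underline\zeta,\bar\zeta),$$
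where $\kappa,\gamma>0$ and $g$ is positive and $C^1$ on the closed interval.

(i) If $\gamma\le1$, then $H_n(0,\beta)$ is bounded. If $\gamma>1$, then $H_n(0,\beta)\asymp n^{1-1/\gamma}$.

(ii) If $\gamma>1$, $\min(\gamma,\kappa)\ne2$ and $0<\alpha,\beta\le10^{-3}$, then
$$H_n(\alpha,\beta)\asymp n^\theta,\qquad\theta=\frac{\gamma-1}{2\gamma-\rho},\qquad\rho=\min(\gamma,\kappa,2).$$

*Proof.* The mean of the noise plays no role here, so normalise the support to $[0,1]$.

(i) On $[0,b]$ we have $cx^\gamma\le\pi(x)\le Cx^\gamma$. Before $N_0$, all $Y_j$ vanish, and Lemma 4 gives $\sum(X_j)_+^\gamma\le CB$ with probability at least $1-\beta$. For $\gamma\le1$ this bounds $D_k$ by $CB$. For $\gamma>1$, Hölder's inequality gives $D_k\le n^{1-1/\gamma}(CB)^{1/\gamma}$.

For the lower bound, take $Y_k=0$ and $X_k=\delta n^{-1/\gamma}$. For small $\delta$, all $Z_k$ lie in $[0,1]$ with probability above $\beta$. On that event their law is absolutely continuous with respect to the healthy law, so no alarm occurs.

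(ii) By Theorems 1 and 2(i), it suffices to show $ct^{1-\theta}\le K(t)\le Ct^{1-\theta}$ for small $t$. Note that $1-\theta=(\gamma-\rho+1)/(2\gamma-\rho)$.

*Upper bound.* Let $J_X,J_Y\le t$, and take $X\sim Q_X$ independent of $\zeta$. By Lemma 2(i), $\zeta+X$ leaves $[0,1]$ with probability at most $4t$. Therefore
$$\mathbb EX_+^\gamma+\mathbb EX_-^\kappa\le Ct.\tag{9}$$
The same lemma and Cauchy–Schwarz give
$$|\mathbb E\varphi(\zeta)-\mathbb E\varphi(\zeta+X)|\le2\sqrt t\,\big(\|\varphi(\zeta)\|_2+\|\varphi(\zeta+X)\|_2\big)\tag{10}$$
for every continuous $\varphi$. If $\rho=\gamma$, then (9) gives $\mathbb EX\le Ct^{1/\gamma}$. If $\rho=2$, then (10) with $\varphi(z)=z$ gives $\mathbb EX\le C\sqrt t$. Both are the required bound.

It remains to treat $\rho=\kappa<\min(\gamma,2)$. Put
$$\delta=t^{1/(2\gamma-\kappa)},\qquad\varphi(z)=\min(\delta,(\delta-z)_+),\qquad\Gamma(x)=\mathbb E\varphi(\zeta)-\mathbb E\varphi(\zeta+x).$$
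For $x\ge0$,
$$\Gamma(x)=\int_0^x\Pr(\zeta<\delta-v)\,dv\ge c\,\delta^\kappa\min(x,\delta).$$
For $x<0$,
$$|\Gamma(x)|\le\min(|x|,\delta)\Pr(\zeta<\delta+|x|)\le C(\delta^\kappa|x|+\delta|x|^\kappa).$$
By (9) and $t\le\delta^\kappa$, both norms in (10) are at most $C\delta^{1+\kappa/2}$. Combining these bounds gives
$$\mathbb E\min(X_+,\delta)\le C\big(\sqrt t\,\delta^{1-\kappa/2}+t\delta^{1-\kappa}+\mathbb EX_-\big).$$
From (9) we also have $\mathbb E(X-\delta)_+\le Ct\delta^{1-\gamma}$ and $\mathbb EX_-\le Ct^{1/\max(1,\kappa)}$.

Now $t\delta^{1-\kappa}\le t\delta^{1-\gamma}=\sqrt t\,\delta^{1-\kappa/2}=t^{1-\theta}$. Furthermore $1/\max(1,\kappa)\ge1-\theta$, because
$$(2\gamma-\kappa)-\kappa(\gamma-\kappa+1)=(2-\kappa)(\gamma-\kappa)>0 .$$
Hence $\mathbb EX\le Ct^{1-\theta}$.

*Lower bound.* Let $\delta\le1/8$ and $p=\delta^{\gamma-\rho}$. Let $\xi$ be uniform on $[0,\delta]$ with probability $p$, and zero otherwise. With $\bar f(z)=\delta^{-1}\int_0^\delta f(z-x)\,dx$, the integrand of $h^2(\xi)$ is at most
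$$\min\big(p|\bar f-f|,\ p^2(\bar f-f)^2/f\big).$$
Three regions contribute.

- On $(0,2\delta)$ we have $\bar f\le Cz^\kappa/\delta\le Cf$. This contributes at most $Cp^2\delta^\kappa$.
- On $[2\delta,1-\delta]$, the bound $|(\ln f)'|\le C/(z(1-z))$ gives $|\bar f-f|\le C\delta f/(z(1-z))$. Since $\min(\gamma,\kappa)\ne2$, this contributes at most $Cp^2\delta^\rho$.
- Above $1-\delta$, the first bound on the integrand contributes at most $Cp\delta^\gamma$.

Thus $h^2(\xi)\le C\delta^{2\gamma-\rho}$. Restricting (5) to $z\in[1/4,3/4]$ gives
$$K(C\delta^{2\gamma-\rho})\ge cp\delta=c\,\delta^{\gamma-\rho+1},$$
which is the required bound. ∎

**Remark 3.** If $\gamma>1$ and $\kappa<\min(\gamma,2)$, then $\theta$ exceeds the exponent $1-1/\kappa$ associated with a constant shift [11]. A constant shift reveals itself by emptying the lower edge of the support. The attack above avoids this by acting on a vanishing, random fraction of the samples. For the ramp density ($\kappa=1$, $\gamma=2$), a constant shift over the horizon hides only a bounded error, while the minimax harm has order $n^{1/3}$. Rare attacks also arise in the different setting of [13].

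**Remark 4.** If $\min(\gamma,\kappa)=2$, the middle region gains a factor $\ln(1/\delta)$. The same proof then places the harm between the orders $\sqrt{n/\ln n}$ and $\sqrt n$.

## VI. Detector Design for Uniform Noise

For uniform noise, a sign function with a dead zone is nearly optimal when $w/\bar\zeta$ is small:
$$\psi(z)=\bar\zeta\,\operatorname{sgn}(z)\,\mathbf 1\{|z|>\bar\zeta-w\}.$$

**Theorem 6.** Let $\zeta$ be uniform on $[-\bar\zeta,\bar\zeta]$, let $0<w<\bar\zeta$, and let $\alpha,\beta\in(0,1)$. With this $\psi$ in $\tilde d_k$, raise an alarm when
$$|Z_k|>\bar\zeta+w\qquad\text{or}\qquad d^a_k-\tilde d_k>\sqrt{2\bar\zeta wnA}+\bar\zeta A/3 .$$
This detector guarantees the level
$$H^*=\sqrt{2\bar\zeta wn}\,(\sqrt A+\sqrt B)+\bar\zeta(A/3+2B).$$
If $\alpha=\beta\to0$ and $n/A\to\infty$, then $\limsup H^*/H_n\le(1-w/\bar\zeta)^{-1/2}$.

*Proof.* For $|x|\le w$, the value $\psi(x+\zeta)$ equals $\pm\bar\zeta$ with probability $(w\pm x)/(2\bar\zeta)$, so its mean is $x$. The inequality $e^v-1-v\le v^2/(2-2|v|/3)$ for $|v|<3$ then gives
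$$\lambda\ln\mathbb E\,e^{\pm(\psi(x+\zeta)-x)/\lambda}\le\frac{\bar\zeta w}{2(\lambda-\bar\zeta/3)}\qquad(\lambda>\bar\zeta/3).\tag{11}$$
Ville's inequality with $\lambda=\bar\zeta/3+\sqrt{\bar\zeta wn/(2A)}$ bounds the probability of a false alarm within $n$ samples by $\alpha$.

Next let $\mu=2\bar\zeta+\sqrt{\bar\zeta wn/(2B)}$ and
$$M(x)=\mathbb E\big[e^{(x-\psi(x+\zeta))/\mu};\ |x+\zeta|\le\bar\zeta+w\big].$$
For $x<-w$, both $e^{x/\mu}$ and the range of integration shrink, so $M(x)\le M(-w)$. For $x>w$, monotonicity of $\psi$ gives
$$M(x)\le e^{(x-w)/\mu}\Big(1-\frac{x-w}{2\bar\zeta}\Big)_+M(w)\le M(w).$$
So (11), with $\mu$ in place of $\lambda$, bounds $\mu\ln M(x)$ for all $x$. By Ville's inequality, with probability at least $1-\beta$,
$$\sum_{j\le k}(X_j-\psi(Z_j))\le2\bar\zeta B+\sqrt{2\bar\zeta wnB}$$
for all $k\le n$ before the alarm. Adding the threshold gives $H^*$.

For optimality, put $v=w/\bar\zeta$, and let $Z$ have the law of $\zeta\pm w$ with a fair sign. When $|Z|>\bar\zeta-w$, set $X=Y=w\operatorname{sgn}Z$. Otherwise draw $X,Y\in\{-w,w\}$ independently of the value of $Z$, so that overall $\Pr(X=w)=\Pr(Y=-w)=(1+\delta)/2$. Then $\mathbb E(X-Y)=2\delta w$. With $\mathrm{kl}$ the binary relative entropy,
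$$J_X=J_Y=\sum_\pm\frac{1\pm\delta}2\,\mathrm{kl}\Big(\frac v{1\pm\delta}\,\Big\|\,v\Big)=\frac{v\delta^2}{2(1-v)}(1+o(1))\qquad(\delta\to0).$$
Hence $K(t)\ge(2-o(1))\sqrt{2w(\bar\zeta-w)t}$ as $t\to0$, and Theorem 2(ii) gives the claim. ∎

## VII. Numerical Example

The bounds are evaluated for the values in [1]: $\bar\zeta=0.3$ m/s, $\hat\tau=0.11$ s, $\bar\eta=1$ m/s², and a gap of 7.45 m. In addition, uniform noise, a sampling period of 0.1 s and a horizon of one hour ($n=36000$) are assumed, with $\beta=10^{-3}$. Expressed per period, $\bar\zeta=0.03$ m. By Lemma 1(i), the uncertainty class of [1] contains the one with $w=1/7200$ m, which is used below.

**No false alarms.** Use the attack of Theorem 3(iii) with the grid $\{-w,w\}$. Then $D_n=2w(n-V)$, where $V$ is binomial with mean $nw/\bar\zeta\approx167$. By a Chernoff bound, $D_n>9.9$ m with probability above $0.999$. No sampled detector without false alarms notices this error, which exceeds the gap. The attack also respects the 10 m bound on range attacks used in [1].

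**Rare false alarms.** Allow a false alarm probability of $10^{-3}$ for the hour. For the same $w$, Theorem 6 guarantees $H^*\approx3.4$ m. For comparison, plain integration of the relative velocity already has a standard deviation of 3.3 m after one hour.

## VIII. Conclusion

The harm of attacks that spare the relative velocity sensor has been characterised for all detectors and controllers, in a sampled model with i.i.d. bounded noise. For small error probabilities, it stays bounded over time exactly when the model is exact and small shifts produce impossible readings at least at a linear rate. With any model uncertainty of the kind considered, it grows as $\sqrt n$. Forbidding false alarms then makes it linear for densities that are positive throughout their range.

The lower bounds are worst-case over the predecessor's manoeuvre and model error. Detectors that exploit the parametric form of that error are constrained only by the bounds for $w=0$. That case, and correlated noise, remain open.
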